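\documentclass[letterpaper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tK}{\tilde{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\textsc{Extrapolate}}

\title{Learning Before the Conversions Arrive:\\
Minimax Regret with Unknown, Action-Dependent Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online advertising, a sale may be credited to a display made weeks earlier. Practitioners avoid this wait by fitting a delay model, as proposed by Chapelle (2014), and predicting late conversions from early ones. Vernade, Capp\'e and Perchet (2017) analyzed the resulting bandit problem for a known delay distribution and asked about delays that are unknown and depend on the context. For such delays, existing regret bounds pay for a full attribution window or need a bound on the tails. We determine how much of the wait can be avoided. When each of $K$ arms has its own unknown mixture of $r$ exponential delays, with arbitrary rates, the minimax regret is $\tilde\Theta(K^{1/(4r)}T^{1-1/(4r)})$. Chapelle's model thus has rate $T^{3/4}$. For arbitrary mixtures and fixed $K$, the rate is $\Theta(T/\log T)$. A single algorithm attains all these rates without knowing $r$. We give matching bounds for every censoring window and extend them to contexts and to phase-type delays. Finally, a scale-invariant delay model admits sublinear regret if and only if its closure has a unique continuation property.
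\end{abstract}

\section{INTRODUCTION}

An advertising system makes many decisions per second, but the purchases that it aims for, called \emph{conversions}, take days to happen. In the data of \cite{chapelle}, more than one conversion in ten came over two weeks late. A whole campaign may therefore last no longer than its own feedback loop. The remedy of \cite{chapelle} is to give each display a conversion probability and an exponential delay, both depending on its features, and to estimate the two together.

Vernade, Capp\'e and Perchet \cite{vcp} built a bandit model on this idea, with one known delay distribution for all arms. They expected that learning a shared distribution would cost nothing, and they left open the case of unknown, context-dependent distributions. That case has a difficulty of its own. An ad that converts rarely but quickly looks, at first, just like one that converts often but slowly. Early conversions no longer rank the arms, so the learner has to wait or to extrapolate.

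This work finds the limits of extrapolation. With $K$ fixed, horizon $T$ and no censoring, the minimax regret is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Unknown delay distributions & Minimax regret\\
\hline
one mixture of exponentials, shared by all arms & $\tilde\Theta(T^{1/2})$\\
one exponential per arm, as in \cite{chapelle} & $\tilde\Theta(T^{3/4})$\\
one mixture of $r$ exponentials, or $r$-state Markov chain, per arm & $\tilde\Theta(T^{1-1/(4r)})$\\
one arbitrary mixture of exponentials per arm & $\Theta(T/\log T)$\\
one arbitrary nonincreasing density per arm & $\Theta(T)$\\
\hline
\end{tabular}
\end{center}
No line assumes a bound on the means or tails of the delays. If conversions are censored after $m$ rounds, the rates of the three middle lines, taken at $m$ instead of $T$, give the additive cost of the window. For exponential delays this cost is of order $m^{3/4}$, where earlier bounds pay at least $m$.

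Section~\ref{sec:model} sets up the model and states the main theorem, and Section~\ref{sec:related} compares it with earlier work. The lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:bands} shows how far a confidence band on early conversions can be extrapolated; the Poissonization argument of \cite{vcp} is what gives the right exponent there. Section~\ref{sec:algo} presents the algorithm and applies it to the contextual model of \cite{chapelle}. Section~\ref{sec:learn} characterizes the delay models for which sublinear regret is possible.

\section{A MODEL WITH UNKNOWN, ARM-DEPENDENT DELAYS}
\label{sec:model}

\subsection{CONVERSION CURVES, CENSORING AND REGRET}

In round $s\in\{1,\dots,T\}$ the learner pulls an arm $A_s\in\{1,\dots,K\}$, where $2\le K\le T$. The pull creates a conversion time $Z_s\in(0,\infty]$, and $Z_s=\infty$ means that there is no conversion. Given $A_s=k$, this time is independent of the past and follows the unknown \emph{conversion curve}
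\[
F_k(u)=\PP(Z_s\le u\mid A_s=k),\qquad u\ge0 .
\]
Conversions are followed during a window of $m\in\{1,2,\dots,\infty\}$ steps, and $m=\infty$ is the uncensored model. Before round $t$, the learner knows $\mathbf 1\{Z_s\le u\}$ for all $s<t$ and all integers $u\le\min(t-s,m)$.

As in \cite{vcp}, a conversion counts if it arrives within the window and before the horizon. Put
\[
u_s=\min(m,\,T-s+1),\qquad M=\min(m,T).
\]
The regret against an oracle that knows the curves is
\begin{equation}\label{eq:regret}
L(T)=\E\sum_{s=1}^T\Big(\max_kF_k(u_s)-F_{A_s}(u_s)\Big).
\end{equation}
The model and regret of \cite{vcp} are the case $F_k(u)=\theta_k\tau_{u-1}$ with $\tau$ known, their threshold being $m-1$. Our oracle may change arms as the horizon approaches. In the instances of Section~\ref{sec:lower} it does not, so our rates also hold against the best fixed arm.

\subsection{DELAY CLASSES AND MAIN RESULT}

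Let $\cE_r$ be the set of curves
\[
F(u)=\sum_{i=1}^r\theta_i\,(1-e^{-\lambda_iu}),\qquad \theta_i\ge0,\quad \sum_i\theta_i\le1,\quad \lambda_i>0 .
\]
The class $\cE_1$ is the model of \cite{chapelle}, and $\cE_r$ is that model with $r$ unobserved types of users. The class $\cE_\infty$ consists of the curves $\int(1-e^{-\lambda u})\,\pi(d\lambda)$, where $\pi$ is a sub-probability measure on $(0,\infty)$. It includes Pareto (Lomax) delays with any tail index, and Weibull and Gamma delays with shape at most one. The \emph{order} of $F\in\cE_\infty$ is the least $r\le\infty$ with $F\in\cE_r$.

We also consider users who move between $r$ hidden states until they convert or leave. This gives the class $\cP_r\supseteq\cE_r$ of \emph{phase-type} curves
\[
F(u)=\int_0^u\alpha e^{Qv}\kappa\,dv .
\]
Here $\alpha$ is a sub-probability row vector, $Q$ is an $r\times r$ matrix with nonnegative off-diagonal entries, and the vector of conversion rates $\kappa\ge0$ satisfies $Q\mathbf 1+\kappa\le0$.

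The cost of the delays will be measured by
\[
\Phi_r(M,K)=\max_{j\in\mathbb N,\ 1\le j\le r}\ \frac Mj\,\min\Big(1,\frac KM\Big)^{1/(4j)} .
\]
Suppose that $q=\log(M/K)\ge4$. The function $j\mapsto e^{-q/(4j)}/j$ increases up to $j=q/4$, where it is maximal. Using $j=\lceil q/4\rceil\le q/2$ for the lower estimate below, we get
\begin{equation}\label{eq:phi}
\Phi_r=\frac Mr\Big(\frac KM\Big)^{1/(4r)}\ \text{ if } r\le \frac q4,
\qquad\qquad
\frac{2M}{eq}\le\Phi_r\le\frac{4M}{eq}\ \text{ if } r>\frac q4 .
\end{equation}
From now on, $c$ and $C$ denote positive universal constants that may change from line to line.

\begin{theorem}\label{th:main}
Let $\tK=4K\log T$. For all $2\le K\le T$ and all $m,r\in\{1,2,\dots,\infty\}$,
\[
c\Big(\sqrt{KT}+\Phi_r(M,K)\Big)\ \le\ \inf_{\text{policies}}\ \sup_{F_1,\dots,F_K\in\cE_r}L(T)\ \le\ C\Big(\sqrt{\tK T}+\Phi_r(M,\tK)\Big).
\]
One policy, which depends only on $K$, $T$ and $m$, attains the upper bound for every $r$.
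\end{theorem}

The two sides differ only through the replacement of $K$ by $\tK$. For $r=m=\infty$ and fixed $K$, both are of order $T/\log T$. The theorem follows from Theorems~\ref{th:lower} and~\ref{th:upper} below.

\section{RELATED WORK ON DELAYS AND EXTRAPOLATION}
\label{sec:related}

In stochastic bandits, delays typically add to the regret a term of the order of their length \cite{joulani}. For conversions, \cite{linear} removes the knowledge of the delay distribution but keeps it common to all actions. Arm-dependent distributions are treated in \cite{manegueu}, where the objective is the eventual conversion probability. With a known tail bound $u^{-a}$, $a\le1/2$, the regret there is $\tilde O(K^aT^{1-a})$. The reward-dependent model of \cite{lancewicki} covers our censored setting, and its additive term is $\log K$ times a high quantile of the delay. A non-conversion is only confirmed when the window closes, so this quantile is $m$, and the bound is void when $T$ is of order $m$. None of these analyses infers the unobserved part of a curve from its observed part.

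Other works do use early signals. Delays are fitted within Thompson sampling in \cite{wang}, with an empirical evaluation. In \cite{impatient}, early and late outcomes are linked by a Bayesian model, and in \cite{cox} by a Cox model with a common baseline hazard. To our knowledge, no earlier minimax bound for unknown arm-dependent delays is sublinear in the window, even for $\cE_1$. We also note that adaptation to $r$ comes at no cost. This is not automatic in bandits: adaptation to an unknown smoothness, for instance, is impossible \cite{locatelli}.

Our tools have several ancestors. Prediction beyond the follow-up period is a classical problem for cure models \cite{escobar}. Brown and Grabovsky \cite{brown} found the exact exponent for extrapolating completely monotone functions. Proposition~\ref{prop:extra}(a) is a coarser, discrete and non-asymptotic relative of their result, based on the polynomial approximation of \cite{newman,sachdeva}. A logarithmic range of prediction also occurs in the unseen species problem \cite{osw}. Lemma~\ref{lem:turan} is an inequality of Tur\'an type \cite{turan}; its extra half power comes from measuring errors on the square-root scale. The lower bound matches moments, as is done for finite mixtures in \cite{heinrich,wuyang}. Once a full window has passed, we use successive elimination \cite{evendar} or inverse gap weighting \cite{abelong,falcon}.

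\section{LOWER BOUND ON THE MINIMAX REGRET}
\label{sec:lower}

To cover contexts at the same time, suppose that before each round the learner sees an independent context, uniform on $\{1,\dots,S\}$. Each context has its own $K$ curves, and \eqref{eq:regret} is computed with those of the current context. Section~\ref{sec:model} is the case $S=1$.

Let $\KL_t(F,G)$ be the Kullback-Leibler divergence between the laws, under $F$ and $G$, of a conversion time censored at $t$. We first adapt the averaging argument of \cite{auer}.

\begin{lemma}\label{lem:test}
Let $G\ge F$ be two curves and let $0<t\le T$. Assume that $G(u_s)-F(u_s)\ge\Delta$ for $s\le\lceil t\rceil$ and that $t\,\KL_t(F,G)\le KS/8$. Then every policy has $L(T)\ge t\Delta/4$ on some instance in which, for each context, one arm has curve $G$ and the others have curve $F$.
\end{lemma}

\begin{proof}
Fix a round $s\le\lceil t\rceil$, a context $x$, and the good arms of the other contexts. Fewer than $t$ pulls precede round $s$, and each has been followed for fewer than $t$ steps. We may therefore reveal each conversion time, censored at $t$, immediately after its pull.

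Let $P_k$ be the law of this history when the good arm of $x$ is $k$, and $P_0$ its law when $x$ has no good arm. By the chain rule,
\[
\sum_k\KL(P_0,P_k)\le(t/S)\,\KL_t(F,G)\le K/8 .
\]
By the inequalities of Pinsker and Jensen, the average over $k$ of the $P_k$-probability of playing $k$ in round $s$, given context $x$, is at most $1/K+1/4\le3/4$. Now draw all good arms independently and uniformly. Each of the first $\lceil t\rceil$ rounds then costs at least $\Delta/4$ in expectation.
\end{proof}

We need two curves that agree early and differ late. For $r=1$, take $G(u)=\frac14(1-e^{-\lambda u})$ and $F(u)=\frac18(1-e^{-2\lambda u})$, whose difference is $\frac18(1-e^{-\lambda u})^2$. In general, $8(G-F)$ will be the distribution function of a sum of $2r$ independent exponential variables. The rates are chosen in Appendix~\ref{ap:lower} so that the gap does not shrink with $r$.

\begin{lemma}\label{lem:pair}
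For all integers $r\ge1$ and all $\lambda>0$, there are $F,G\in\cE_r$ with $G\ge F$ such that
\[
G(u)-F(u)\ge\tfrac1{16}\quad\text{for } u\ge5/\lambda,
\qquad\qquad
\KL_t(F,G)\le(2r\lambda t)^{4r-1}\quad\text{for } 2r\lambda t\le1 .
\]
\end{lemma}

\begin{theorem}\label{th:lower}
Let $KS\le T$. Every policy has $L(T)\ge c\big(\sqrt{KST}+\Phi_r(M,KS)\big)$ on some instance with $S$ contexts and curves in $\cE_r$.
\end{theorem}

\begin{proof}
It suffices to obtain each term separately. Let $\eta=\sqrt{KS/T}/8$, $F(u)=\frac12(1-e^{-u})$ and $G(u)=(\frac12+\eta)(1-e^{-u})$. Then $\KL_T(F,G)\le\eta^2/(\frac14-\eta^2)\le5\eta^2$. Lemma~\ref{lem:test} with $t=T$ and $\Delta=\eta/2$ gives the bound $\sqrt{KST}/64$. If $KS>M$, then $\sqrt{KST}\ge M\ge\Phi_r$ and we are done.

Otherwise, fix an integer $j\le r$ and put
\[
p=(KS/M)^{1/(4j)},\qquad \lambda=10/M,\qquad t=Mp/(40j).
\]
Take the pair in $\cE_j\subseteq\cE_r$ given by Lemma~\ref{lem:pair}. As $2j\lambda t=p/2\le1$, we have $t\,\KL_t(F,G)\le Mp^{4j}/40=KS/40$. For $s\le\lceil t\rceil$ we have $u_s\ge M-t\ge M/2=5/\lambda$. Lemma~\ref{lem:test} with $\Delta=1/16$ gives $L(T)\ge Mp/(2560j)$. Maximize over $j$.
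\end{proof}

The second family of instances has constant gaps, and its regret is incurred within the first window. The term $\Phi_r$ is thus present even in problems that would be easy without delays.

\section{CONFIDENCE BANDS AND THEIR EXTRAPOLATION}
\label{sec:bands}

For an integer $t$, define
\[
d_t(F,G)=\max_{u\in\{0,\dots,t\}}\big|\sqrt{F(u)}-\sqrt{G(u)}\big|,
\qquad
\|F-G\|=\max_{u\in\{0,\dots,M\}}|F(u)-G(u)| .
\]
Pulls followed for $t$ steps control $d_t$, whereas the regret depends on $\|\cdot\|$. Note that $|F-G|\le2d_t(F,G)$ on $\{0,\dots,t\}$.

\subsection{POISSONIZED BANDS}

The next inequality goes back to Okamoto \cite{okamoto}. We derive it from the Poissonization used in \cite{vcp}.

\begin{lemma}\label{lem:pois}
Let $\hat p$ be the mean of $n$ independent Bernoulli$(p)$ variables. For $\beta>0$,
\[
\PP\big(|\sqrt{\hat p}-\sqrt p|>\sqrt{\beta/n}\big)\le2e^{-\beta}.
\]
\end{lemma}

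\begin{proof}
We may assume $p>0$. Since $1-p+pe^{v}\le\exp(p(e^v-1))$, Chernoff's method bounds either tail beyond a level $a$ by $\exp(-n[a\log(a/p)+p-a])$. The inequality $\log z\le z-1$ at $z=\sqrt{p/a}$ shows that the bracket is at least $(\sqrt a-\sqrt p)^2$.
\end{proof}

\subsection{EXTRAPOLATION INEQUALITIES}

The difference of two curves of finite order can only grow polynomially.

\begin{lemma}\label{lem:turan}
Let $F\in\cP_i$, $G\in\cP_j$ and $N=i+j$. Let $t\ge N+1$ be an integer and let $y\ge1$. For every integer $0\le u\le yt$,
\[
|F(u)-G(u)|\le e^{9N}\,y^{N-1/2}\,d_t(F,G).
\]
\end{lemma}

No separation of the rates and no lower bound on the weights is needed. The exponent would be $N$ for a band of constant width. A half power is gained because growth of degree $N$ needs all the rates to be small. Early conversions are then rare, which makes the square-root band narrow.

For mixtures, we also use the fact that the total weight is at most one. This gives the factor $1/r$ in \eqref{eq:phi} and covers $r=\infty$.

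\begin{proposition}\label{prop:extra}
Let $0<\eps<1$ and $\ell=\log(1/\eps)$, and let $t$ be an integer with $2\ell+1\le t\le M$. Then
\[
\|F-G\|\le C\Big(1+\frac{d_t(F,G)}{\eps}\Big)\Big(\frac Wt\Big)^{3/2}
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $F,G\in\cE_\infty$ and $W=M/\ell$;
\item[(b)] $F\in\cE_i$, $G\in\cE_j$, $N=i+j\le2\ell$ and $W=(M/N)\,\eps^{2/(2N-1)}$;
\item[(c)] $F\in\cP_i$, $G\in\cP_j$, $N=i+j\le2\ell$ and $W=M\eps^{2/(2N-1)}$.
\end{enumerate}
\end{proposition}

One can read $W$ as the waiting time after which a band of radius $\eps$ becomes informative about the whole curve. Both results are proved in Appendix~\ref{ap:extra}.

\section{ALGORITHMS}
\label{sec:algo}

\subsection{ARM-DEPENDENT DELAYS}

Let $\beta=4\log T$ and $\tK=K\beta$. In this section and in Appendix~\ref{ap:algo}, we write $\Phi_j=\Phi_j(M,\tK)$ and $q=\log(M/\tK)$.

A \emph{cohort} of size $B$ is a run of $B$ consecutive rounds in which each arm is pulled $B/K$ times. Its \emph{radius} is $\eps=\sqrt{\tK/B}$. Its \emph{age} in round $s$ is $a=s-s'$, where $s'$ is its last round. At age $a$, the cohort provides an empirical curve $\hat F_k$ on $\{0,\dots,a\wedge M\}$ for each arm. A curve $G$ is \emph{plausible} for arm $k$ if $d_{a\wedge M}(G,\hat F_k)\le\eps$ holds for every completed cohort.

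\begin{algorithm}[ht]
\caption{\alg}
\begin{algorithmic}
\REQUIRE $K$, $T$, $m$.
\STATE \textbf{Opening stage} (rounds $s\le 2M$). Run a cohort of size $B=K\lceil\Phi_1/K\rceil$.
\WHILE{the stage is not over}
\STATE For each arm $k$, choose a plausible curve $G_k\in\cE_\infty$ of least order. Let $j$ be the largest of these orders.
\IF{$\Phi_j>B$}
\STATE Double $B$ and run a new cohort of size $B$.
\ELSE
\STATE In the current round $s$, play an arm maximizing $G_k(u_s)$.
\ENDIF
\ENDWHILE
\STATE \textbf{Middle stage} (rounds $2M<s\le T-M$). Run the elimination rule of Appendix~\ref{ap:middle}.
\STATE \textbf{Closing stage} (all remaining rounds). Play an arm maximizing $\hat F_k(u_s)$, computed from the first cohort.
\end{algorithmic}
\end{algorithm}

Without censoring there is only the opening stage. The end of a stage interrupts any cohort or block in progress, and if some arm has no plausible curve, any arm is played. We write $\eps_1$ for the radius of the first cohort. If $q<4$, the window is too short for extrapolation to help. In that case the opening stage is played arbitrarily, and we set $\hat F_k=0$ and $\eps_1=e^2\sqrt{\tK/M}>1$.

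\paragraph{Finite-time analysis of \alg.}

\begin{theorem}\label{th:upper}
Let $F_1,\dots,F_K\in\cE_r$ with $r\le\infty$, and let $\Delta_k=\max_lF_l(M)-F_k(M)$. Then \alg\ satisfies
\[
L(T)\le C\Big(\Phi_r(M,\tK)+\tK+\min\Big\{\sqrt{\tK T},\ \sum_{k:\Delta_k>0}\frac{\log T}{\Delta_k}\Big\}\Big).
\]
\end{theorem}

Since $L(T)\le T$ and $\min(\tK,T)\le\sqrt{\tK T}$, this gives the upper bound of Theorem~\ref{th:main}.

\begin{proof}[Outline of the proof (details in Appendices~\ref{ap:opening} and~\ref{ap:middle})]
\leavevmode
\begin{enumerate}
\item With high probability the true curves are always plausible. Then $j\le r$, and the cohorts use at most $4\Phi_r$ rounds.
\item When $j<r$, the current cohort may be much smaller than order $r$ would require. However, the waiting time in Proposition~\ref{prop:extra} depends on $r+j$ and not on $2r$. This gain offsets the smaller sample, and the waiting times sum to $O(\Phi_r)$.
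\item After $2M$ rounds the first cohort is fully observed. It is accurate enough to start elimination, and to play the last $M$ rounds, at a cost $O(\Phi_1+\tK)$.\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}\label{cor:ph}
Run \alg\ with the classes $\cP_1,\cP_2,\dots$ in place of $\cE_1,\cE_2,\dots$. For every finite $r$, the bound of Theorem~\ref{th:upper} holds on $\cP_r$ with $r\Phi_r$ in place of $\Phi_r$. For fixed $r$, the uncensored minimax regret over $\cP_r$ is therefore $\tilde\Theta(K^{1/(4r)}T^{1-1/(4r)})$.
\end{corollary}

The upper bound is proved in Appendix~\ref{ap:opening}. The lower bound follows from $\cE_r\subseteq\cP_r$.

\paragraph{Benchmark: a shared delay distribution.}
Suppose instead that $F_k=\theta_k\tau$ for a single unknown concave $\tau$ with $\tau(0)=0$. Cycle through the active arms. At each time $t=2^i\ge4K$, compare them on their first $n=\lfloor t/(2K)\rfloor$ pulls, at the common age $a=\min(t/2,M)$. Drop every arm whose value $\hat F_k(a)^{1/2}$ is more than $2\sqrt{\beta/n}$ below the largest.

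By Lemma~\ref{lem:pois}, with probability $1-O(1/T)$ the best arm is never dropped, and every survivor satisfies $(\sqrt{\theta^*}-\sqrt{\theta_k})\sqrt{\tau(a)}\le4\sqrt{\beta/n}$, where $\theta^*=\max_k\theta_k$. Concavity gives $\tau(M)/\tau(a)\le M/a$, so a survivor loses at most $8\sqrt{\beta M/(na)}$ per round. Summing over rounds gives $L(T)\le C\sqrt{\tK T}\log T$. In the minimax sense a shared distribution thus costs only logarithms, in line with the expectation of \cite{vcp}. The rate $T^{3/4}$ is caused by the dependence on the arm.

\subsection{CONTEXT-DEPENDENT DELAYS}

Now let each round start with a context $x$, drawn independently from an unknown distribution. A \emph{model} $G$ assigns a curve $G_{x,k}\in\cE_\infty$ to each context and arm, and its order is the supremum of their orders. The learner knows a finite class $\cG$ that contains the true model $F$.

We change \alg\ in three ways. Cohorts draw their arms uniformly at random. Plausibility is defined by likelihood, for whole models. The middle stage uses inverse gap weighting. Appendix~\ref{ap:context} gives the details and proves the next theorem.

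\begin{theorem}\label{th:context}
Let $\tK=4K\log(T|\cG|)$. If the true model has order $r$, which need not be known, then
\[
L(T)\le C\Big(\sqrt{\tK T}+\Phi_r(M,\tK)\Big).
\]
\end{theorem}

The proof of Theorem~\ref{th:lower} needs a class of only $2K^S$ models. Hence the dependence on $K$, $\log|\cG|$, $T$, $m$ and $r$ cannot be improved by more than logarithmic factors.

The model of \cite{chapelle} is
\[
F_{x,k}(u)=\frac{1-\exp\big(-u\,e^{\langle v,\phi(x,k)\rangle}\big)}{1+e^{-\langle w,\phi(x,k)\rangle}} .
\]
We take known features with $\|\phi\|_1\le1$ and unknown parameters $v,w\in[-R,R]^d$, where $R\ge2$.

\begin{corollary}\label{cor:chapelle}
In this model there is a policy with
\[
L(T)\le C\Big(\sqrt{KdT\log(RT)}+\big(Kd\log(RT)\big)^{1/4}M^{3/4}\Big).
\]
If $K\le d\le M$ and $R\ge3+\log T$, there are features for which every policy has worst-case regret at least $c\big(\sqrt{dT}+d^{1/4}M^{3/4}\big)$.
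\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:context} to a parameter grid of mesh $T^{-2}$, for which $\log|\cG|\le Cd\log(RT)$. Exponential laws with rates $\lambda<\lambda'$ are within $1-\lambda/\lambda'\le\log(\lambda'/\lambda)$ in total variation. Some grid model is therefore within $2T^{-2}$ of the truth in total variation, for every $(x,k)$. The runs under the two models can be coupled to agree with probability at least $1-2/T$, so their regrets differ by $O(1)$.

For the lower bound, take $S=\lfloor d/K\rfloor$ contexts and one coordinate vector for each pair $(x,k)$. The instances of Theorem~\ref{th:lower} with $r=1$ have logits and log-rates bounded in absolute value by $3+\log T$, and $KS\ge d/2$.
\end{proof}

\section{WHICH DELAY MODELS CAN BE LEARNED}
\label{sec:learn}

We return to the uncensored model without contexts and let $\cC$ be any nonempty class of curves. Call $\cC$ \emph{scale-invariant} if $F\in\cC$ implies $F(b\,\cdot)\in\cC$ for all $b>0$. This says that the time scale of the delays is unknown. Let $\overline\cC$ be the set of nondecreasing functions on $(0,\infty)$ that are almost everywhere limits of sequences in $\cC$. We say that $\cC$ has \emph{unique continuation} if any two members of $\overline\cC$ that agree almost everywhere on some interval $(0,a)$ agree almost everywhere on $(0,\infty)$.

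\begin{theorem}\label{th:learn}
Let $\cC$ be scale-invariant and fix $K\ge2$. If $\cC$ has unique continuation, the minimax regret over $\cC$ is $o(T)$. Otherwise it is $\Omega(T)$.
\end{theorem}

The proof is in Appendix~\ref{ap:learn}. For example, the curves $\min(u,1)$ and $\min(u,1/2)$ show that delays with nonincreasing densities cannot be learned. This gives the last line of the table in the introduction.

\section{CONCLUSION}

When delays depend on the action, acting before the conversions arrive is an extrapolation problem. A delay model reduces the cost of a window of length $m$ to about $m^{3/4}$ for one exponential, $m^{1-1/(4r)}$ for $r$ exponentials, and $m/\log m$ for arbitrary mixtures. These rates cannot be improved, and one algorithm reaches all of them.

The results are statistical. The constants are large, the least-order fit is a nonconvex problem whose running time we have not studied, and we report no experiments. It remains open to remove the logarithm in $\tK$, and to find the right dependence on $K$ in Corollary~\ref{cor:chapelle}.

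\appendix

\section{Extrapolation results}
\label{ap:extra}

In this appendix, $D=F-G$ and $\delta=d_t(F,G)$.

\subsection{Proof of Lemma~\ref{lem:turan}}

Stack the representations of $F$ and $G$ to write $D(u)=\int_0^u\alpha e^{Qv}\kappa\,dv$, where $Q$ is block diagonal of size $N\ge2$ and $\alpha=(\alpha_F,-\alpha_G)$. Let
\[
b=\lfloor t/(N+1)\rfloor\ge t/(3N),\qquad A=e^{bQ}.
\]
The matrix $A$ is substochastic, so its eigenvalues $z_1,\dots,z_N$ lie in the closed unit disc. Let $z_N$ have the least modulus and put $w=1-|z_N|$.

\paragraph{Slow curves have narrow bands.}
Let $\bar\kappa$ be the largest entry of $\kappa$. We may assume $\bar\kappa>0$, since otherwise $D=0$. As $\kappa_l\le-Q_{ll}$ for all $l$, we have $|z_N|^N\le\det A=e^{b\operatorname{tr}Q}\le e^{-b\bar\kappa}$. Hence $w\ge\frac12\min(1,b\bar\kappa/N)$. Both curves have density at most $\bar\kappa$, so
\[
\max\{F(t),G(t)\}\le\min(1,3Nb\bar\kappa)\le6N^2w .
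\]
It follows that, for all integers $0\le v\le t$,
\begin{equation}\label{eq:early}
|D(v)|\le\delta\big(\sqrt{F(t)}+\sqrt{G(t)}\big)\le5N\delta\sqrt w .
\end{equation}

\paragraph{A triangular recurrence.}
Write $u=a+Jb$ with integers $0\le a<b$ and $0\le J\le3Ny$. Put $\xi=\int_a^{a+b}e^{Qv}\kappa\,dv$ and
\[
g^{(k)}_n=\alpha A^n(A-z_1I)\cdots(A-z_kI)\,\xi,\qquad 0\le k\le N .
\]
Then $g^{(0)}_n=D(a+(n+1)b)-D(a+nb)$. Since $a+Nb\le t$, \eqref{eq:early} gives $|g^{(0)}_n|\le\eta:=10N\delta\sqrt w$ for $n<N$. Expanding the product gives $|g^{(k)}_0|\le2^k\eta$ for $k<N$. Moreover,
\[
g^{(k)}_{n+1}=z_{k+1}\,g^{(k)}_n+g^{(k+1)}_n ,
\]
and $g^{(N)}_n=0$ by the Cayley-Hamilton theorem.

Let $V_k(n)=\sum_{l<n}|g^{(k)}_l|$. The sequence $g^{(N-1)}$ is geometric with ratio $z_N$, so
\[
V_{N-1}(n)\le2^{N-1}\eta\min(J,1/w)\qquad\text{for } n\le J .
\]
For $k\le N-2$, the recurrence gives $|g^{(k)}_l|\le2^k\eta+V_{k+1}(l)$, and therefore $V_k(n)\le2^k\eta n+\sum_{l<n}V_{k+1}(l)$. Iterate this bound, using $\sum_{l<n}l^p\le n^{p+1}/(p+1)$:
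\[
V_0(J)\le\eta\sum_{k=1}^{N-1}\frac{(2J)^k}{k!}+\eta\min(J,1/w)\frac{(2J)^{N-1}}{(N-1)!}
\le\eta\,e^{6N}y^{N-1}\big(1+\min(J,1/w)\big).
\]
Finally, $w\le1$ and $\sqrt w\min(J,1/w)\le\sqrt J\le\sqrt{3Ny}$. Thus
\[
|D(u)|\le|D(a)|+V_0(J)\le35N^{3/2}e^{6N}y^{N-1/2}\delta\le e^{9N}y^{N-1/2}\delta .
\]
This proves the lemma.\qed

\subsection{Proof of Proposition~\ref{prop:extra}}

\begin{lemma}\label{lem:cheb}
Let $F,G\in\cE_\infty$, let $n\ge1$ be an integer and let $s\ge n$ be real. If $|D|\le\eta$ at the integers of $[0,s]$, then
\[
\|D\|\le e^{n-1}\eta+4e^{-ns/(4M)} .
\]
\end{lemma}

\begin{proof}
We have $D(v)=\int_{(0,1)}z^v\,\nu(dz)+\nu(\{1\})$ for a signed measure $\nu$ on $(0,1]$ of total variation at most $2$. Indeed, each of $1-F$ and $1-G$ is a mixture of the functions $z^v$. Let $b=\lfloor s/n\rfloor\ge s/(2n)$. Write an integer $u\le M$ as $a+Jb$ with $0\le a<b$, so that $J\le2nM/s$. The case $J=0$ is immediate.

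Let $Y$ be a sum of $J$ independent random signs and let $\mathsf{Ch}_l$ be the Chebyshev polynomial of degree $l$. The identity $(\cos\vartheta)^J=\E\cos(Y\vartheta)$ says that $z^J=\E\,\mathsf{Ch}_{|Y|}(z)$ on $[-1,1]$. Following \cite{newman,sachdeva}, set
\[
P(z)=\E\big[\mathsf{Ch}_{|Y|}(z)\,\mathbf 1\{|Y|<n\}\big].
\]
By Hoeffding's inequality, $|z^J-P(z)|\le2e^{-n^2/(2J)}\le2e^{-ns/(4M)}$ on $[0,1]$. Hence $D(u)$ is within $4e^{-ns/(4M)}$ of $\int z^aP(z^b)\,\nu(dz)$.

This integral is the combination of the values $D(a+lb)$, $l<n$, given by the coefficients of $P$. All these points lie in $[0,s]$. By the recurrence $\mathsf{Ch}_{l+1}=2z\,\mathsf{Ch}_l-\mathsf{Ch}_{l-1}$, the absolute coefficients of $\mathsf{Ch}_l$ sum to at most $(1+\sqrt2)^l\le e^l$. The integral is therefore at most $e^{n-1}\eta$ in absolute value.
\end{proof}

We now treat the three cases, using $e^{-v}\le v^{-3/2}$ for $v>0$.

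\paragraph{Case (a).}
Apply Lemma~\ref{lem:cheb} with $n=\lceil\ell/2\rceil$, $s=t$ and $\eta=2\delta$:
\[
\|D\|\le2(\delta/\eps)e^{-\ell/2}+4e^{-\ell t/(8M)}\le4(1+\delta/\eps)e^{-t/(8W)}\le4(1+\delta/\eps)(8W/t)^{3/2}.
\]

\paragraph{Case (b).}
Put $y_*=e^{-16}\eps^{-2/(2N-1)}$ and $s=y_*t$, so that $M/(Ns)=e^{16}W/t$. If $y_*<1$, then $M/\ell\le2M/N\le2e^{16}W$ and case (a) suffices.

Assume $y_*\ge1$. Since $16(N-\frac12)\ge12N$, Lemma~\ref{lem:turan} gives, for all $y\ge1$ and all integers $u\le yt$,
\[
|D(u)|\le(\delta/\eps)\,e^{-3N}(y/y_*)^{N-1/2}.
\]
If $s\ge M$, take $y=M/t$ to get
\[
\|D\|\le(\delta/\eps)e^{-3N}(M/s)^{3/2}\le(\delta/\eps)\big(M/(Ns)\big)^{3/2}.
\]
If $s<M$, take $y=y_*$ and apply Lemma~\ref{lem:cheb} with $n=N$ to get
\[
\|D\|\le(\delta/\eps)e^{-2N}+4e^{-Ns/(4M)}\le4(1+\delta/\eps)\big(4M/(Ns)\big)^{3/2}.
\]

\paragraph{Case (c).}
Lemma~\ref{lem:turan} with $y=M/t$, together with $9N\le12(N-\frac12)$, gives $\|D\|\le(\delta/\eps)(e^{12}W/t)^{N-1/2}$. If $e^{12}W\le t$, the exponent can be lowered to $3/2$. Otherwise use $\|D\|\le1$.\qed

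\section{Details on the lower bound}
\label{ap:lower}

We prove Lemma~\ref{lem:pair}. Let $N=2r$, $n=N-1$ and $I=\{2\}\cup\{1^2,2^2,\dots,n^2\}$. Let $H$ be the distribution function of a sum of $N$ independent exponential variables with rates $\lambda\mu$, $\mu\in I$. Partial fractions in its Laplace transform give
\[
H(u)=\sum_{\mu\in I}w_\mu(1-e^{-\lambda\mu u}),\qquad
w_\mu=\prod_{\mu'\in I\setminus\{\mu\}}\frac{\mu'}{\mu'-\mu},\qquad \sum_{\mu\in I}w_\mu=1 .
\]
The signs of the weights alternate as $\mu$ increases, so $r$ are positive and $r$ are negative. Also $w_1\ge2$ and $w_2<0$. For the squares,
\[
|w_{i^2}|=\frac{2}{|i^2-2|}\prod_{l\le n,\ l\ne i}\frac{l^2}{|l^2-i^2|}
=\frac{2}{|i^2-2|}\cdot\frac{2\,(n!)^2}{(n-i)!\,(n+i)!}\le\frac4{|i^2-2|}.
\]
The positive weights therefore sum to at most $4\big(1+\frac12+\sum_{i\ge3}\frac1{i(i-1)}\big)=8$, and the negative ones to at most $7$ in absolute value. Hence
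\[
G(u)=\frac18\sum_{w_\mu>0}w_\mu(1-e^{-\lambda\mu u}),\qquad
F(u)=\frac18\sum_{w_\mu<0}|w_\mu|(1-e^{-\lambda\mu u})
\]
belong to $\cE_r$, and $G-F=H/8\ge0$. The mean of $H$ is at most $(\frac12+\frac{\pi^2}6)/\lambda<5/(2\lambda)$. By Markov's inequality, $G-F\ge1/16$ on $[5/\lambda,\infty)$.

Now let $\rho=N\lambda t\le1$, and denote densities by lower-case letters. Bounding each exponential density by its rate in the convolution gives, on $[0,t]$,
\[
h(u)\le2\lambda^N(n!)^2\,\frac{u^n}{n!}\le2\lambda\rho^{N-1}.
\]
Since $w_1\ge2$ and $\lambda t\le1/2$, we have $g\ge\lambda/8$ on $[0,t]$ and $1-G(t)\ge1/8$. The Kullback-Leibler divergence is at most the $\chi^2$ divergence, so
\[
\KL_t(F,G)\le\int_0^t\frac{(h/8)^2}{g}+\frac{(H(t)/8)^2}{1-G(t)}
\le\frac{\lambda t+(\lambda t)^2}{2}\,\rho^{2N-2}\le\rho^{2N-1}.
\]
As $2N-1=4r-1$, the lemma follows.\qed

\section{Analysis of \alg}
\label{ap:algo}

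\subsection{The opening and closing stages}
\label{ap:opening}

If $q<4$, then $\Phi_1\ge M/e$, and these two stages cost at most $3M\le3e\Phi_1$. Assume from now on that $q\ge4$. The size $B_1$ of the first cohort satisfies $\Phi_1\le B_1\le2\Phi_1\le M$. Every cohort thus has $\eps^2\le\tK/\Phi_1=e^{-3q/4}$, that is, $\ell=\log(1/\eps)\ge3q/8$.

Given the past, a cohort has a fixed size and independent outcomes. Apply Lemma~\ref{lem:pois} to at most $T$ cohorts, $K$ arms and $M$ ages. With probability at least $1-2/T$, all completed cohorts and all arms satisfy $d_M(F_k,\hat F_k)\le\eps$. The complementary event contributes at most $2$ to the regret, so we work on this event.

\paragraph{Cohorts.}
The true curves are plausible. Hence $j\le r$, and $d_{a\wedge M}(F_k,G_k)\le2\eps$ for each completed cohort. The size is doubled only when $B<\Phi_j\le\Phi_r$. All sizes are therefore at most $2\Phi_r$, and they sum to at most $4\Phi_r$.

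For each cohort, $2\ell+1=1+\log(B/\tK)\le B/\tK\le\min(B,M)$. We charge a loss of one to each round in which some completed cohort has age below its value of $2\ell+1$. This costs at most another $4\Phi_r$.

\paragraph{Greedy rounds.}
Any other round of the opening stage loses at most $2\max_k\|F_k-G_k\|$. If Proposition~\ref{prop:extra} applies to a cohort of age $a$ with a waiting time at most $W$, the loss is at most $\min\{1,C(W/(a\wedge M))^{3/2}\}$. Each age of a given cohort occurs once, and
\begin{equation}\label{eq:sum}
\sum_{a=1}^{2M}\min\Big\{1,\ C\Big(\frac W{a\wedge M}\Big)^{3/2}\Big\}\le C'W .
\end{equation}
It remains to assign a cohort to each round and to bound the waiting times.

If $r>q/4$, use the first cohort and case (a). Then $W\le8M/(3q)\le4\Phi_r$ by \eqref{eq:phi}.

Now let $r\le q/4$. Put $p_i=e^{-q/(4i)}$, so that $\Phi_i=Mp_i/i$ for $i\le r$. Case (b) applies to every cohort, with $N=r+j\le q/2\le2\ell$. There are two kinds of rounds.

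\begin{itemize}
\item If $2j-1\le r$, use the first cohort. Then $2N-1\le3r$, and
\[
W\le\frac Mr\big(e^{-3q/4}\big)^{1/(3r)}=\Phi_r .
\]
\item If $2j-1>r$, use the latest cohort, and write its size as $B=\gamma\Phi_r$ with $\gamma\le2$. The round is greedy, so $B\ge\Phi_j$, which gives $p_j\le\gamma p_r$. Since $e^{-q}=p_j^{2j}p_r^{2r}$,
\[
\eps^2=\frac{r\,e^{-q}}{\gamma p_r}\le r\,\gamma^{2j-1}p_r^{2N-1}.
\]
The ratio $(2j-1)/(2N-1)$ lies in $[\frac13,\frac12]$, and $r^{1/(2N-1)}\le2$. Hence
\[
W\le\frac Mr\,\eps^{2/(2N-1)}\le3\gamma^{1/3}\Phi_r .
\]
\end{itemize}
The last bound does not depend on $j$. As $\gamma$ doubles from one cohort to the next and never exceeds $2$, the values $\gamma^{1/3}$ have a bounded sum. By \eqref{eq:sum}, the opening stage costs at most $C\Phi_r$.

For Corollary~\ref{cor:ph} with $r\le q/4$, use case (c) instead of case (b). The bounds on $W$ above used only $M/N\le M/r$, so they are multiplied by $r$. If $r>q/4$, the stage costs at most $2M\le4er\Phi_r$. The other two stages do not use the class of the curves.

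\paragraph{Closing stage.}
After round $2M$ the first cohort is fully observed, and $\|F_k-\hat F_k\|\le2\eps_1$. Each closing round loses at most $\min(1,4\eps_1)$, and there are at most $M$ of them. For $q\ge4$ we have $M\eps_1\le Me^{-3q/8}\le\Phi_1$. Thus, for every value of $q$,
\begin{equation}\label{eq:eps1}
M\min(1,\eps_1)\le e\Phi_1 ,
\end{equation}
and the closing stage costs at most $C\Phi_1$.

\subsection{The middle stage}
\label{ap:middle}

This stage occurs only if $T>3M$, and then $u_s=m=M$ throughout it. Let $M'=\max(M,K)$. In block $i=1,2,\dots$, each arm of an active set $\mathcal A_i$ is pulled $n_i=\lceil M'/|\mathcal A_i|\rceil$ times. A full block has between $M'$ and $2M'$ rounds. Put $N_i=n_1+\dots+n_i$.

The sets $\mathcal A_1=\mathcal A_2$ consist of the arms whose estimate $\hat F_k(m)$ from the first cohort is within $4\eps_1$ of the largest. For $i\ge3$, the outcomes of blocks $1,\dots,i-2$ are known when block $i$ starts. The set $\mathcal A_i$ keeps the arms of $\mathcal A_{i-1}$ whose mean reward over these blocks is within $2\sqrt{\beta/N_{i-2}}$ of the largest in $\mathcal A_{i-1}$.

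By Hoeffding's inequality, with probability at least $1-1/T$, the first $n$ rewards of each arm $k$ in this stage have a mean within $\sqrt{\beta/n}$ of $F_k(m)$, for all $n\le T$. On this event and that of Appendix~\ref{ap:opening}, the best arms stay active. Moreover, $\Delta_k\le8\eps_1$ on $\mathcal A_1$, and $\Delta_k\le4\sqrt{\beta/N_{i-2}}$ on $\mathcal A_i$ for $i\ge3$. By \eqref{eq:eps1}, the first two blocks cost at most $C(K+\Phi_1)$.

Call a block $i\ge3$ \emph{regular} if $|\mathcal A_i|\ge|\mathcal A_{i-2}|/2$. For such a block, $n_{i-1}\le n_i\le2n_{i-2}$. Hence $N_i\le5N_{i-2}\le80\beta/\Delta_k^2$ for each suboptimal $k\in\mathcal A_i$. Arm $k$ is therefore pulled at most $80\beta/\Delta_k^2$ times in regular blocks. These blocks cost at most $\sum_{\Delta_k>0}80\beta/\Delta_k$, and also at most $\sqrt{80\tK T}$ by the Cauchy-Schwarz inequality.

An irregular block $i$ costs at most $8M'\sqrt{\beta/n_{i-2}}\le8\sqrt{\beta M'|\mathcal A_{i-2}|}$. Along the irregular blocks of a given parity, $|\mathcal A_{i-2}|$ is at least halved each time. Their total cost is at most $C\sqrt{\tK M'}\le C(\Phi_1+\tK)$. This completes the proofs of Theorem~\ref{th:upper} and Corollary~\ref{cor:ph}.\qed

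\subsection{Contexts}
\label{ap:context}

Let $\beta=4\log(T|\cG|)$ and $\tK=K\beta$. Cohort sizes and radii are defined as before.

\paragraph{Likelihood bound.}
Consider $n$ rounds played with a fixed randomized rule. For $a\le M$, the outcome of a pull at age $a$ is $\min(\lceil Z\rceil,a+1)$. Let $p^G_{x,k}$ be its law under a model $G$, and let $\Lambda(G)$ be the log-likelihood of the $n$ outcomes. Put
\[
h^2(G)=\E_{x,k}\big\|\sqrt{p^G_{x,k}}-\sqrt{p^F_{x,k}}\big\|_2^2 ,
\]
where $k$ is drawn from the rule. Then
\[
\E\,e^{\Lambda(G)-\Lambda(F)}\le1,\qquad
\E\,e^{(\Lambda(G)-\Lambda(F))/2}=\big(1-h^2(G)/2\big)^n\le e^{-nh^2(G)/2}.
\]
By Markov's inequality, with probability at least $1-2|\cG|e^{-\beta}$,
\begin{equation}\label{eq:mle}
\Lambda(F)\ge\max_{\cG}\Lambda-\beta,\qquad\text{and}\qquad
h^2(G)\le3\beta/n\ \text{ whenever }\ \Lambda(G)\ge\max_{\cG}\Lambda-\beta .
\end{equation}
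We use \eqref{eq:mle} for at most $T^2$ pairs of a sample and an age, so its failures contribute $O(1)$ to the regret. In each round we use it only for data already observed, which are independent of the current context.

\paragraph{Opening and closing stages.}
A model $G$ is now plausible if $\Lambda(G)\ge\max_\cG\Lambda-\beta$ for every completed cohort, with outcomes taken at its current age capped at $M$. The algorithm selects a plausible model of least order $j$ before it sees the context.

The number $\sqrt{G_{x,k}(u)}$ is the Euclidean norm of the first $u$ coordinates of $(p^G_{x,k})^{1/2}$. By the triangle inequality and \eqref{eq:mle}, a cohort with uniformly drawn arms gives
\[
\E_x\max_k d_{a\wedge M}(F_{x,k},G_{x,k})\le\sqrt{K\,h^2(G)}\le2\eps .
\]
Also $j\le r$, because $F$ is plausible. The bound of Proposition~\ref{prop:extra} is affine in $d_t$. The estimates of Appendix~\ref{ap:opening} therefore hold for the expected loss of each round given the past, and the opening stage costs at most $C\Phi_r$.

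Let $G^1$ maximize the likelihood of the first cohort at age $M$; if $q<4$, let it be any model. In both cases $\E_x\max_k\|F_{x,k}-G^1_{x,k}\|\le4\eps_1$. The closing stage is greedy for $G^1$ and costs at most $C\Phi_1$, by \eqref{eq:eps1}.

\paragraph{Middle stage.}
We adapt the scheme of \cite{falcon}. Block $i\ge1$ has $n_i=2^iM$ rounds, and $\sigma_i=\sqrt{\tK/n_i}$. Let $G^2=G^1$. For $i\ge3$, let $G^i$ maximize the likelihood of block $i-2$ at age $m$. Put
\[
f_i(x,k)=G^i_{x,k}(m),\qquad f(x,k)=F_{x,k}(m),\qquad \eta_1=\eta_2=4\eps_1,\qquad \eta_{i+2}=7\sigma_i .
\]
Then $\eta_i\ge\sigma_i$ for all $i$. Let $\hat\Delta_i(x,k)$ and $\Delta(x,k)$ be the gaps computed from $f_i$ and from $f$. In block $i$, fix for each context an arm maximizing $f_i$. Every other arm is played with probability
\[
\pi_i(k\mid x)=\frac{1}{K\big(1+\hat\Delta_i(x,k)/\eta_i\big)},
\]
and the maximizing arm receives the remaining mass, which is at least $1/K$.

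Define
\[
\zeta_i(x)=\max_k\big(|f_i-f|(x,k)-\Delta(x,k)/4\big)\ge0 .
\]
Then $|\max_kf_i-\max_kf|\le\zeta_i$, and so
\begin{equation}\label{eq:gaps}
\tfrac34\Delta-2\zeta_i\le\hat\Delta_i\le\tfrac54\Delta+2\zeta_i .
\end{equation}

We claim that $\E_x\zeta_i\le\eta_i$ for all $i$. This holds for $i\le2$. Assume it for $i$. Let $k(x)$ attain the maximum in $\zeta_{i+2}(x)$, and put $\bar\Delta=\E_x\Delta(x,k(x))$. By \eqref{eq:gaps},
\[
\E_x\frac1{\pi_i(k(x)\mid x)}\le K\Big(3+\frac{5\bar\Delta}{4\eta_i}\Big).
\]
The total variation distance between two laws $p,p'$ is at most $\|\sqrt p-\sqrt{p'}\|_2$. Hence \eqref{eq:mle} gives $\E_{x,\,k\sim\pi_i}(f_{i+2}-f)^2\le3\beta/n_i$. By the Cauchy-Schwarz inequality,
\[
\E_x|f_{i+2}-f|(x,k(x))\le\Big(9\sigma_i^2+\frac{15\sigma_i^2\bar\Delta}{4\eta_i}\Big)^{1/2}
\le3\sigma_i+\frac{15\sigma_i^2}{4\eta_i}+\frac{\bar\Delta}4\le7\sigma_i+\frac{\bar\Delta}4 .
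\]
This proves the claim for $i+2$.

Since $\sum_k\pi_i\hat\Delta_i\le\eta_i$, the left side of \eqref{eq:gaps} shows that a round of block $i$ loses at most $4\eta_i$ in expectation. By \eqref{eq:eps1}, the first two blocks cost at most $C\Phi_1$. A block $i\ge3$ costs at most $56\sqrt{\tK n_i}$, and it starts only if $n_i\le2T$. Summing the geometric series gives $C\sqrt{\tK T}$, which proves Theorem~\ref{th:context}.\qed

\section{Proof of Theorem~\ref{th:learn}}
\label{ap:learn}

\paragraph{Unique continuation gives sublinear regret.}
Fix $a,\eta\in(0,1/2)$. There is $\omega>0$ such that, for all $F,G\in\cC$,
\begin{equation}\label{eq:stable}
\int_0^a|F-G|\le\omega\quad\Longrightarrow\quad\int_0^1|F-G|\le\eta .
\end{equation}
Otherwise, Helly's selection theorem and dominated convergence would give two members of $\overline\cC$ that agree almost everywhere on $(0,a)$ but not on $(0,1)$.

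Run one cohort with $n=\lceil\sqrt T\rceil$ pulls per arm, and play arbitrarily until its age is $\lceil aT\rceil$. Choose a plausible curve $G_k\in\cC$ for each arm, and from then on play greedily for these curves. By Lemma~\ref{lem:pois}, with probability at least $1-2/T$ such curves exist, and $|F_k-G_k|\le4\sqrt{\beta/n}=o(1)$ at all integers up to $\lceil aT\rceil$.

The function $|F_k-G_k|$ has total variation at most $2$. Its sum over $\{1,\dots,u\}$ and its integral over $[0,u]$ thus differ by at most $2$. For large $T$, \eqref{eq:stable} therefore applies to $F_k(T\cdot)$ and $G_k(T\cdot)$, and gives $\sum_{u\le T}|F_k-G_k|(u)\le\eta T+2$. Each $u\le T$ equals $u_s$ for exactly one round $s$. Uniformly over instances,
\[
L(T)\le aT+2K\eta T+o(T).
\]
As $a$ and $\eta$ are arbitrary, the minimax regret is $o(T)$.

\paragraph{Its failure gives linear regret.}
Let $F,G\in\overline\cC$ violate unique continuation. They differ at some common continuity point. The class $\overline\cC$ is scale-invariant. After rescaling, and exchanging $F$ and $G$ if needed, there are thus $a\in(0,1/2)$ and $\Delta>0$ such that $F=G$ almost everywhere on $(0,2a)$ and $G-F\ge\Delta$ on $[1-a,1+a]$.

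Given $T$, choose $b\in[1,1+a]$ such that $bu/T$ is a continuity point of both functions for $u=1,\dots,T$. Only countably many values of $b$ are excluded. The values $F(bu/T)$ and $G(bu/T)$ agree for $u\le aT$, and differ by at least $\Delta$ for $(1-a)T\le u\le T$.

Consider two instances defined by these values. In the first, arm $1$ follows $G$; in the second, arm $2$ does; all other arms follow $F$. The first $\lfloor aT\rfloor$ actions of any policy have the same law in both. One of the two regrets is therefore at least $\Delta\lfloor aT\rfloor/2$.

For a fixed policy and horizon, the regret is a continuous function of the finitely many values $F_k(u)$, $u\le T$. Monotone functions that converge almost everywhere converge at each continuity point of the limit. Both instances are thus limits of instances from $\cC$, and the same lower bound holds for the supremum over $\cC$.\qed

\end{document}
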